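\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[framemethod=tikz]{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\maj}{\operatorname{maj}}
\renewcommand{\paragraph}[1]{\par\vspace{0.15cm}\noindent{\bf #1}:}

\begin{document}

\title{3-Majority Against an Adversary with Lookahead:\\ Tight Corruption Exponents for Every Fixed\\ Number of Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every fixed number $k$ of opinions, we determine up to a factor $n^{o(1)}$ how many corruptions the 3-majority dynamics tolerates when a computationally unbounded adversary can foresee the random samples.

\medskip
In this dynamics, each of $n$ nodes repeatedly adopts the majority among its own opinion and those of two random nodes. Ghaffari and Lengler proved convergence in $O(k\log n)$ rounds despite a small constant times $\sqrt n/k^{1.5}$ corruptions per round. In their analysis, the corruptions do not depend on future samples.

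\medskip
We show that the exponent $1/2$ survives without this assumption if and only if $k\le5$. In general, the threshold for convergence with probability $1-o(1)$ is $n^{\alpha_k+o(1)}$, for an explicit $\alpha_k$ that is below $1/2$ for $k\ge6$ and tends to $2/5$. Above the threshold, seeing $O(\log n)$ rounds ahead suffices to stall a balanced system for $\exp(n^{\Omega(1)})$ rounds. Moreover, for $k\ge6$ and $n^{\alpha_k+\eps}\le B\le n^{1-\eps}$, an adversary who knows all samples can stall a balanced system for $\Omega(B\log n)$ rounds by changing $B$ opinions \emph{once}. This delay is optimal for $B$ changes among the $k$ opinions.
\end{abstract}

\section{Introduction and Related Work}

This paper asks how far the fault tolerance proved by Ghaffari and Lengler~\cite{GL} extends when the adversary is better informed. We let the adversary know in advance who will sample whom, as happens when gossip partners are computed from a public seed. The answer depends on the number of opinions, and it changes between five and six.

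\paragraph{The 3-Majority Dynamics} There are $n$ nodes. A \emph{configuration} $x$ assigns an opinion $x(v)$ to each node $v$. The opinions in $[k]=\{1,\dots,k\}$ are \emph{valid}, and so is a configuration that uses only these. In each synchronous round, node $v$ has three \emph{inputs} $v_1,v_2,v_3$ and adopts the opinion $\maj(x(v_1),x(v_2),x(v_3))$, where
\[
\maj(a,b,c)=\begin{cases} b&\text{if } b=c,\\ a&\text{otherwise.}\end{cases}
\]
The inputs $v_2,v_3$ are independent uniformly random nodes. In the version of~\cite{GL}, now usually called \emph{2-Choices}, we have $v_1=v$. In the version of Becchetti et al.~\cite{BCNPT}, the input $v_1$ is a third independent sample, which we also use to break ties. All our statements and proofs apply to both versions. The inputs of all nodes in all rounds form the \emph{schedule}. The initial configuration is valid and is fixed before the schedule is drawn.

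Let $N_i(x)$ be the number of nodes of opinion $i$. The \emph{bias} of a valid configuration is the vector $z(x)=(N_i(x)-n/k)_{i\in[k]}$. We call $x$ \emph{balanced} if $|z(x)|\le\sqrt n$, where $|\cdot|$ is the Euclidean norm.

\paragraph{Adversaries with Lookahead} Before each round, an \emph{$F$-bounded adversary} may overwrite the opinions of up to $F$ nodes with arbitrary opinions, valid or not. It has \emph{lookahead} $L$ if its move may depend on the past and on the schedule of the next $L$ rounds. The usual adaptive adversary has $L=0$. We call an adversary with $L=\infty$ \emph{clairvoyant}. The adversary is computationally unbounded, but it cannot alter the schedule.

\subsection{Prior Bounds and Ours}

\paragraph{Prior Bounds} Doerr et al.~\cite{DGMSS} showed that two opinions converge in $O(\log n)$ rounds against an adversary with a budget of order $\sqrt n$. Becchetti et al.~\cite{BCNPT} treated many opinions. Ghaffari and Lengler~\cite{GL} improved their time bound to $O(k\log n)$ and the tolerated budget to a small constant times $\sqrt n/k^{1.5}$. These analyses treat the samples of a round as independent of the configuration entering it, which corresponds to $L=0$.

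For fixed $k$, the exponent $1/2$ cannot be raised: with $n^{1/2+\eps}$ corruptions, an adversary simply undoes the fluctuations of each round. We know of no earlier attack that stalls the dynamics with $n^{1/2-\eps}$ corruptions per round for a fixed $k$, and of no earlier convergence bound from an unbiased start against an adversary with lookahead.

\medskip
\begin{mdframed}[hidealllines=true,backgroundcolor=gray!20]
\paragraph{Our Contribution} For fixed $k$, the corruption threshold against a clairvoyant adversary is $n^{\alpha_k+o(1)}$, where
\[
\alpha_k=\min\Big\{\frac12,\ \frac{2\log\lambda}{2\log\lambda+\log\mu}\Big\},\quad
\lambda=1+\frac1k,\quad \mu=\Big(1-\frac1k\Big)\Big(1+\frac4k\Big).
\]
Since $\mu-\lambda^2=(k-5)/k^2$, we have $\alpha_k<1/2$ exactly when $k\ge6$. For example, $\alpha_6\approx0.484$ and $\alpha_{10}\approx0.452$, and $\alpha_k\to2/5$ as $k\to\infty$.
\end{mdframed}
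\medskip

Throughout, $k$ and $\eps$ are constants, hidden constants may depend on them, $n$ is large, and logarithms are natural. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $\exp(-n^{\Omega(1)})$.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $\eps>0$.
\begin{enumerate}
\item[(a)] Let $F\ge n^{\alpha_k+\eps}$ and let the initial configuration be balanced. Some $F$-bounded adversary with lookahead $O(\log n)$, writing only valid opinions, w.o.p.\ keeps every opinion at $(1+o(1))n/k$ nodes for $\exp(n^{\Omega(1)})$ rounds.
\item[(b)] Let $1\le F\le n^{\alpha_k-\eps}$. For every initial configuration and every clairvoyant $F$-bounded adversary, the following holds with probability $1-o(1)$. After $O(\log n)$ rounds, and for $n^F$ rounds thereafter, all but $O(F)$ nodes hold the opinion that wins on the same schedule without corruptions.
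\item[(c)] The conclusion of (b) also holds if $1\le F\le n^{1/2-\eps}$ and the lookahead is $o(\log n)$.
\end{enumerate}
\end{theorem}

By (c), the lookahead in (a) has the optimal order whenever the attack uses polynomially fewer than $\sqrt n$ corruptions per round. Our second theorem shows that, with more lookahead, a single move has a long-lasting effect.

\begin{theorem}\label{thm:once}
Fix $k\ge6$ and $\eps>0$, let $n^{\alpha_k+\eps}\le B\le n^{1-\eps}$, and let the initial configuration be balanced.
\begin{enumerate}
\item[(a)] W.o.p., a clairvoyant adversary can give $B$ nodes new valid opinions before the first round so that, with no further corruption, every opinion stays at $(1+o(1))n/k$ nodes for $\Omega(B\log n)$ rounds.
\item[(b)] If a clairvoyant adversary makes at most $B$ corruptions in total, all to valid opinions, then w.o.p.\ one of the first $O(B\log n)$ rounds ends with all nodes in agreement.
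\end{enumerate}
\end{theorem}

For instance, take ten equally supported opinions and a known schedule. Corrupting $n^{0.45}$ nodes in \emph{every} round does not even change the winner. Corrupting $n^{0.46}$ nodes \emph{once} postpones consensus by more than $n^{0.46}$ rounds, although this change is far smaller than the random fluctuation of a single round.

We leave open the case of $k$ growing with $n$, the $n^{o(1)}$ factor in the threshold, and whether the corruptions can be found in polynomial time.

\subsection{Other Related Work}

Without an adversary, the consensus time of both versions is known up to logarithmic factors for all $k$, by Shimizu and Shiraga~\cite{SS}, and for each initial configuration, by D'Archivio~\cite{DA}. Becker and Panagiotou~\cite{BP} prove limit laws for a class of two-opinion protocols under $o(\sqrt n)$ corruptions per round. Convergence against adversaries is listed as an open direction in~\cite{SS}, and more powerful adversaries in~\cite{BP}. Robinson, Scheideler and Setzer~\cite{RSS} vary the adversary's information in the opposite direction. They show that a push-based majority rule tolerates the blocking of a linear number of nodes if the adversary's view is one round late.

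Several ideas that we use are classical. Following the overlap of two copies of a random network that share their wiring goes back to Derrida and Pomeau~\cite{DP}. Using sensitivity to small perturbations to hold a system near an unstable state is the idea of Ott, Grebogi and Yorke~\cite{OGY}. The comparison of $\mu$ with $\lambda^2$ is the Kesten--Stigum dichotomy for multitype branching processes~\cite{KS}. Our starting point is the coloring argument of~\cite{GL}, which gives deviations a positive or negative charge and bounds their offspring by a Galton--Watson tree during one short phase. We follow the offspring of a corruption for $\Theta(\log n)$ rounds, and compare its size with its net charge.

\section{Analysis Intuition and Outline}

We write $Ux$ for the result of applying one round to $x$. Several configurations are always run on the \emph{same} schedule. The configuration \emph{at time $t$} is the one that enters round $t+1$. The Hamming distance is denoted by $d(x,y)$.

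We often use Bernstein's inequality in the following form. Suppose that independent random variables are bounded by $M$ in absolute value and their second moments sum to at most $\sigma^2$. Then their sum is within $O(\sigma\sqrt h+Mh)$ of its mean, except with probability $2e^{-h}$.

\subsection{Intuition Based on Two Growth Rates}

\begin{lemma}\label{lem:round}
Fix configurations $x,y$ at distance $d$. Let $p_i=N_i(x)/n$ and $\Sigma_2=\sum_ip_i^2$, where $i$ ranges over all opinions. Then $\E N_i(Ux)=np_i(1+p_i-\Sigma_2)$ and $\E\, d(Ux,Uy)\le3d$. Moreover,
\[
\E\, d(Ux,Uy)=\sum_{u:\,x(u)\ne y(u)}\mu_{x(u),y(u)}+O(d^2/n),
\]
where $\mu_{i,j}=1-\Sigma_2+2p_i(1-p_i)+2p_j(1-p_j)$.
\end{lemma}

\begin{proof}
In both versions, the three inputs of a uniformly random node are independent and uniform. This node adopts $i$ with probability $p_i^2+(1-\Sigma_2)p_i$. Call an input \emph{damaged} if $x$ and $y$ differ on it. The two outputs can differ only if some input is damaged, which has probability at most $3d/n$.

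Two or more inputs are damaged with probability $O(d^2/n^2)$. Up to this error, we may therefore add up the effects of changing one input at a time. Changing the first input from $i$ to $j$ changes the output exactly when the other two disagree. This has probability $1-\Sigma_2$. Changing the second input from $i$ to $j$ changes the output exactly when the third has opinion $i$ or $j$ and the first disagrees with the third. This has probability $p_i(1-p_i)+p_j(1-p_j)$. The third input is symmetric to the second.
\end{proof}

For valid $x$ we have $\Sigma_2=1/k+|z(x)|^2/n^2$, and so
\begin{equation}\label{eq:bias}
\E\, z(Ux)=\lambda z(x)+O(|z(x)|^2/n).
\end{equation}
If all valid opinions have $p_i=1/k+o(1)$, then $\mu_{i,j}=\mu+o(1)$ for $i,j\in[k]$. Thus, near balance, the bias grows at rate $\lambda$, while the distance between two executions grows at rate $\mu$.

The rest of this subsection is heuristic. An adversary who changes $B\ll\sqrt n$ opinions has $n^{\Theta(B)}$ options, none of which changes the bias noticeably. However, after $t=\log_\mu(n/B)$ rounds, the resulting executions are at linear distance from each other. From then on, their fluctuations are almost independent. Among so many executions, some have a fluctuation of size $\sqrt{nB}$ in any desired direction. Meanwhile, the bias has grown to about $\lambda^t\sqrt n$. So one of the executions returns to balance if
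\[
\sqrt{nB}\ \ge\ (n/B)^{\theta}\sqrt n,\qquad\text{where }\theta=\frac{\log\lambda}{\log\mu}.
\]
This says $B\ge n^{2\theta/(1+2\theta)}$, which is below $\sqrt n$ exactly when $\mu>\lambda^2$. Once executions are balanced, a constant fraction of them stays balanced in each round. A supply of $n^{\Theta(B)}$ executions therefore lasts for $\Theta(B\log n)$ rounds.

\subsection{Analysis Outline}

\paragraph{Candidates} For the attack, fix $k\ge6$, so that $\theta<1/2$ and $\alpha_k=2\theta/(1+2\theta)$. Fix an integer $B\in[n^{\alpha_k+\eps},n^{1-\eps}]$ and a balanced configuration $x_0$. Let $\gamma>0$ be a constant that is sufficiently small in terms of $k$ and $\eps$. A \emph{candidate} is an execution that starts from a valid configuration at distance $B$ from $x_0$ and suffers no further corruption.

A valid configuration $x$ is \emph{flat} if $|z(x)|\le n^{1-2\gamma}$. The \emph{overlap} of valid configurations $x,y$ is the $k\times k$ matrix $Q(x,y)$ whose entry $(i,j)$ is the fraction of nodes $v$ with $x(v)=i$ and $y(v)=j$. We call $x$ and $y$ \emph{uncorrelated} if all entries are within $n^{-\gamma}$ of $1/k^2$. For a set $W$ of nodes, the \emph{noise} $\xi_W(x)\in\mathbb R^k$ is the vector counting the valid opinions of $Ux$ on $W$, minus its expectation. For valid $x$, it lies in the hyperplane $\mathbb R^k_0$ of vectors with coordinate sum zero.

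\paragraph{Four Properties for the Attack} We create many candidates, wait until they are uncorrelated, and then repeatedly discard those with unfavorable noise.

\begin{lemma}[Property (P1)]
Let $s=\lceil\log_\lambda(2\log n)\rceil$. W.o.p., there is a family of at least $n^{\eps B/5}$ candidates, determined by the first $s$ rounds, whose pairwise distances at time $s$ lie in $[B\log n,\,2Bn^{2\gamma}]$, and which satisfy $|z|\le3n^{2\gamma}\max\{\sqrt n,B\}$ up to time $s$.
\end{lemma}

\begin{lemma}[Property (P2)]
There is a time $T_0=O(\log n)$ such that, w.o.p., some family of $n^{\Omega(B)}$ candidates, determined by the first $T_0$ rounds, satisfies the following. Each member has $|z|\le\sqrt{nB}$ up to time $T_0$. Any two members are uncorrelated at every time $t\in[T_0,n]$ up to which both have remained flat.
\end{lemma}

\begin{lemma}[Property (P3)]
There is a constant $q>0$ for which the following holds. Fix a family $\mathcal P$ of at least $n^\gamma$ flat, pairwise uncorrelated configurations, a set $W$ of $m\ge n^{2\gamma}$ nodes, and targets $w_x\in\mathbb R^k_0$ with $|w_x|\le3\sqrt m$ for $x\in\mathcal P$. W.o.p.\ over the samples of $W$ in one round, at least $q|\mathcal P|$ members $x$ satisfy $|\xi_W(x)-w_x|\le\sqrt m$.
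\end{lemma}

\begin{lemma}[Property (P4)]
There are constants $C,c>0$ such that, for every integer $T\in[C\log n,\,cB\log n]$, w.o.p.\ some candidate is flat up to time $T$ and balanced at time $T$.
\end{lemma}

\paragraph{Three Properties for Convergence} Now let $k\ge2$, and let the initial configuration be any valid one. The \emph{lead} of $i\in[k]$ is $N_i-\max_{j\in[k]\setminus\{i\}}N_j$. Let $X_t$ be the execution without corruptions and $Y_t$ the execution with them.

\begin{lemma}[Property (P5)]
With probability $1-o(1)$, there is a time $\tau\le(\log\log n)^2$ at which some opinion $i^*$ has lead at least $2\sqrt n\log^3n$ in $X_\tau$.
\end{lemma}

\begin{lemma}[Property (P6)]
Under the assumptions of Theorem~\ref{thm:main}(b) or~(c), there is a fixed time $T_1=O(\log n)$ such that, with probability $1-o(1)$, all but at most $n^{0.9}$ nodes hold $i^*$ in each of $X_{T_1}$ and $Y_{T_1}$.
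\end{lemma}

\begin{lemma}[Property (P7)]
Let $1\le F\le\sqrt n$. With probability $1-o(1)$, the following holds for all $t\le2n^F$, all integers $m\in[200F,n^{0.9}]$, all opinions $i$, and all moves of an $F$-bounded adversary. If at most $m$ nodes dissent from $i$ at time $t$, then at most $2m$ do at time $t+1$, and at most $0.7m$ do at one of the times $t+1$ and $t+2$.
\end{lemma}

These seven properties imply both theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We may assume that $\eps$ is small. For $k\ge6$, apply (P4) with $\eps/2$ in place of $\eps$, with $B=\lceil n^{\alpha_k+\eps/2}\rceil$ and with $T=\lceil C\log n\rceil$. The adversary reads the next $T$ rounds, moves to the start of a suitable candidate, and waits. The block ends in a balanced configuration that is independent of all later rounds, so the step can be repeated. A union bound covers $\exp(n^{\Omega(1)})$ blocks.

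For $k\le5$, we have $F\ge n^{1/2+\eps}$. One round from a balanced configuration w.o.p.\ gives $|z|\le n^{1/2+\eps/2}$, and the adversary restores balance directly.

(b), (c) By (P6) and (P7), the number of nodes dissenting from $i^*$ in $Y_t$ falls to at most $200F$ within $O(\log n)$ rounds. It then stays at most $400F$ until time $2n^F$. It remains to see that $i^*$ wins in $X$. A node dissents after a round only if two of its inputs dissented, so $m$ dissenters produce at most $3m^2/n$ in expectation. By Markov's inequality, with probability $1-o(1)$, each of the $20$ rounds after time $T_1$ shrinks their number in $X$ by a factor of at least $n^{0.05}$, leaving none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:once}]
Part (a) is (P4) with $T=\lfloor cB\log n\rfloor$. For (b), we use the following case of~\cite[Theorem~2.1]{SS}. For fixed $k$ there are constants $C',c'>0$ such that, without corruptions, both versions reach agreement from any valid configuration within $C'\log n$ rounds with probability at least $1-n^{-c'}$.

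Consider $KB$ consecutive windows of $\lceil C'\log n\rceil$ rounds, for a constant integer $K$. There are at most $n^{3B}$ ways to list the times, nodes and opinions of up to $B$ corruptions in this period. For a fixed list, at least $(K-1)B$ windows contain no corruption. The probability that none of them reaches agreement is at most $n^{-c'(K-1)B}$. A union bound with $K\ge1+4/c'$ finishes the proof.
\end{proof}

\paragraph{Proof Styles} Property (P1) is a packing argument. Property (P2) uses the rate $\mu$ while distances are small, and a contraction of the overlap afterwards. Property (P3) turns pairwise information about candidates into an exponential tail bound through a martingale. For convergence, the main step is (P6). It compares the two growth rates at every configuration whose two leading opinions are nearly tied, including those far from balance.

\section{Details of the Analysis: Proving the Attack}

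This section proves (P1) to (P4). Properties (P5) to (P7) are proved in Appendix~\ref{app}.

\subsection{Property (P1)}

We will need a union bound over $n^{\Omega(B)}$ pairs of candidates, and this requires distances of order $B\log n$. So we first find nodes whose corruption soon affects $\log n$ others.

\begin{proof}[Proof of (P1)]
Let $X_t$ be the execution from $x_0$. For each node $u$, fix a valid opinion other than $x_0(u)$, and let $X^u_t$ be the execution in which $u$ starts with this opinion instead. Put $d_t(u)=d(X_t,X_t^u)$. By~\eqref{eq:bias}, Lemma~\ref{lem:round} and Bernstein's inequality, w.o.p.\ we have
\[
|z(X_{t+1})|\le2|z(X_t)|+n^{1/2+\gamma},\qquad d_{t+1}(u)\le4d_t(u)+O(n^\gamma)
\]
for all $t<s$ and all $u$. As $s=O(\log\log n)$, this gives $|z(X_t)|\le n^{1/2+2\gamma}$ and $d_t(u)\le n^{2\gamma}$ for $t\le s$.

\paragraph{Many Influential Nodes} Tracing inputs back to time $0$ gives each pair $(v,t)$ at most $3^t$ \emph{ancestors}, whose initial opinions determine the opinion of $v$ at time $t$. Let $A_t=\sum_ud_t(u)$, so $A_0=n$. Condition on $t$ rounds in which the above bounds hold. By Lemma~\ref{lem:round}, the mean of $A_{t+1}$ is $(\mu+o(1))A_t$. Also,
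\[
A_{t+1}=\sum_v\#\{u: X^u_{t+1}(v)\ne X_{t+1}(v)\}
\]
is a sum of $n$ independent terms, each at most $3^{t+1}=n^{o(1)}$. So w.o.p.\ it is within $n^{2/3}$ of its mean. Since $\mu>\lambda$, induction gives $A_s\ge\lambda^sn\ge2n\log n$ w.o.p. As $d_s(u)\le n^{2\gamma}$, at least $n^{1-2\gamma}$ nodes $u$ have $d_s(u)\ge\log n$.

\paragraph{Making Their Effects Disjoint} Join two of these nodes if they are both ancestors of some $(v,t)$ with $t\le s$. This creates at most $9^sn$ edges. By Tur\'an's theorem, there is an independent set $I$ of size at least $n^{2-4\gamma}/(3\cdot9^sn)\ge n^{1-5\gamma}$.

For $S\subseteq I$, let $X^S_t$ be the execution in which all nodes of $S$ start with their changed opinions. Each $(v,t)$ has at most one ancestor in $I$. Hence, for $S,S'\subseteq I$ and $t\le s$,
\begin{equation}\label{eq:add}
d(X^S_t,X^{S'}_t)=\sum_{u\in S\triangle S'}d_t(u).
\end{equation}

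Choose $B$ disjoint blocks in $I$, each of size $a=\lceil n^{\eps/2}\rceil$, and consider the $a^B$ sets with one node from each block. Each such set differs in fewer than $B/2$ blocks from at most $2^Ba^{B/2}$ sets. The greedy (Gilbert--Varshamov) choice thus gives at least $(\sqrt a/2)^B\ge n^{\eps B/5}$ sets with $B\le|S\triangle S'|\le2B$ for all pairs. Now~\eqref{eq:add} gives the distance bounds. With $S'=\emptyset$, it also gives $|z(X_t^S)|\le n^{1/2+2\gamma}+2Bn^{2\gamma}$.
\end{proof}

\subsection{Property (P2)}

For a distribution $Q$ on $[k]^2$, let $\Phi(Q)$ be the distribution of
\[
\big(\maj(I_1,I_2,I_3),\ \maj(J_1,J_2,J_3)\big),
\]
where the three pairs $(I_l,J_l)$ are drawn independently from $Q$. Then $\E\, Q(Ux,Uy)=\Phi(Q(x,y))$. Let $\rho(Q)$ be the spectral norm of the matrix $(kQ_{ij}-1/k)_{i,j}$. Both $\Phi$ and $\rho$ are Lipschitz, and $\rho(Q(x,y))\le n^{-\gamma}$ implies that $x$ and $y$ are uncorrelated.

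If $Q$ has uniform marginals, then so does $\Phi(Q)$. In that case, $\rho(Q)\le1$ is the maximal correlation of $(I,J)\sim Q$. That is, it is the maximum of $\E f(I)g(J)$ over functions $f,g$ with mean $0$ and variance $1$.

\begin{lemma}\label{lem:overlap}
There is a constant $\kappa\in(0,1)$, depending only on $k$, such that every $Q$ with uniform marginals satisfies the following.
\begin{enumerate}
\item[(i)] $\rho(\Phi(Q))\le(1-\kappa)\rho(Q)+\kappa\rho(Q)^2$.
\item[(ii)] If $\delta=\sum_{i\ne j}Q_{ij}\le1/(2k)$, then $\rho(\Phi(Q))\le1-\kappa\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f,g$ attain the maximal correlation of $\Phi(Q)$.

(i) We use the expansion behind the tensorization of maximal correlation~\cite{W}. The singular value decomposition gives bases $f_0=1,f_1,\dots,f_{k-1}$ and $g_0=1,g_1,\dots,g_{k-1}$, orthonormal for the uniform measure, with $\E_Q f_a(I)g_b(J)=\sigma_a\mathbf 1[a=b]$. Here $\sigma_0=1$, and $0\le\sigma_a\le\rho(Q)$ for $a\ne0$. Expand $f\circ\maj$ and $g\circ\maj$ in the corresponding product bases, with coefficients $\hat f_{abc}$ and $\hat g_{abc}$. Each coefficient vector has norm $1$ and vanishes at $(0,0,0)$. We have
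\[
\rho(\Phi(Q))=\sum_{a,b,c}\sigma_a\sigma_b\sigma_c\,\hat f_{abc}\hat g_{abc}\le\sum_{a,b,c}\sigma_a\sigma_b\sigma_c\,\frac{\hat f_{abc}^2+\hat g_{abc}^2}2 .
\]
So it suffices to show that the triples with at least two nonzero indices carry squared weight at least $\kappa$ in both expansions.

For $f$, this weight is the squared distance of $f\circ\maj$ from the space of sums of one-variable functions. Choose $i,j$ with $f(i)\ne f(j)$. Changing the first argument from $i$ to $j$ changes $f\circ\maj$ when the other two arguments differ, but not when they agree. So the distance is positive. By compactness, it is bounded below uniformly in $f$. The same applies to $g$.

(ii) Every diagonal entry of $Q$ is at least $1/(2k)$, and $Q_{ij}\ge\delta/k^2$ for some $i\ne j$. The input pairs $(a,a),(i,j),(i,i)$ produce the output $(i,a)$. Hence $\Phi(Q)_{ia}\ge\delta/(4k^4)$ for all $a$. Also $\Phi(Q)_{aa}\ge Q_{aa}^2\ge\delta/(4k^4)$. For $(I,J)\sim\Phi(Q)$, this yields
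\begin{align*}
2-2\rho(\Phi(Q))&=\E(f(I)-g(J))^2\\
&\ge\frac{\delta}{8k^4}\sum_a\big[(f(i)-g(a))^2+(f(a)-g(a))^2\big]\\
&\ge\frac{\delta}{16k^4}\sum_a(f(i)-f(a))^2\ \ge\ \frac{\delta}{16k^3}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of (P2)]
Let $h=c_1B\log n$, where $c_1>0$ is a small constant chosen after $\gamma$. Condition on the first $s$ rounds, and keep $\lceil e^h\rceil$ candidates from (P1). Consider two of them in a later round that both enter in flat configurations $x,y$. Each of the following statements fails with conditional probability $O(e^{-3h})$.
\begin{enumerate}
\item[(E1)] If $d=d(x,y)\in[B\log n,\,n/\log n]$, then $\mu^{1-\gamma}d\le d(Ux,Uy)\le2d$.
\item[(E2)] $Q(Ux,Uy)=\Phi(Q(x,y))+O(n^{-2\gamma})$.
\end{enumerate}
For (E1), the new distance is a sum of independent indicators with mean $(\mu+o(1))d$, and $\mu<2$. The failure probability is thus $\exp(-\Omega(B\log n))$, which suffices if $c_1$ is small. For (E2), use Bernstein's inequality and $\sqrt{h/n}\le n^{-2\gamma}$. By a union bound, w.o.p.\ both statements hold for all pairs and all such rounds up to time $n$.

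\paragraph{Losing the Correlation} Follow a pair for as long as both members are flat. Its overlap is within $O(n^{-2\gamma})$ of a distribution with uniform marginals. By (E2), both parts of Lemma~\ref{lem:overlap} therefore apply to successive overlaps, with an additive error of $O(n^{-2\gamma})$. The pair passes through four stages.
\begin{enumerate}
\item By (E1), its distance enters $[n/\log n,\,2n/\log n]$ within $1+\log_\mu(n/B)/(1-\gamma)$ rounds.
\item By (ii), one more round gives $\rho\le1-\Omega(1/\log n)$.
\item By (i), while $\rho\ge1/2$, the quantity $1-\rho$ grows by a factor of at least $1+\kappa/3$ per round. This stage takes $O(\log\log n)$ rounds.
\item From then on, $\rho^{new}\le(1-\kappa/2)\rho+O(n^{-2\gamma})$. So $\rho$ falls below $n^{-\gamma}$ within $\lceil(2\gamma/\kappa)\log n\rceil$ rounds and stays there.
\end{enumerate}
Thus the pair is uncorrelated from time
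\[
T_0=\lfloor\log_\mu(n/B)+C_1\gamma\log n\rfloor
\]
on, where $C_1$ depends only on $k$.

\paragraph{Bounding the Bias} Call a candidate \emph{quiet} if its total noise has norm at most $n^{1/2+\gamma}$ in each of the rounds $s+1,\dots,T_0$. Each candidate is quiet w.o.p. By Markov's inequality, w.o.p.\ at least half of them are quiet, and these form our family. By~\eqref{eq:bias}, a quiet candidate satisfies $|z^{new}|\le(\lambda+O(n^{-2\gamma}))|z|+n^{1/2+\gamma}$ in each of these rounds that it enters flat. Together with (P1), this bounds its bias by
\[
R=(n/B)^\theta\max\{\sqrt n,B\}\,n^{(C_1+3)\gamma}.
\]
Since $\alpha_k(\theta+1/2)=\theta$, the range of $B$ gives
\[
\frac{R}{\sqrt{nB}}=\max\Big\{\frac{n^\theta}{B^{\theta+1/2}},\ \Big(\frac Bn\Big)^{1/2-\theta}\Big\}\,n^{(C_1+3)\gamma}\le n^{-\eps(1/2-\theta)+(C_1+3)\gamma}\le1
\]
for small $\gamma$. Finally, $\sqrt{nB}\le n^{1-\eps/2}\le n^{1-2\gamma}$. So, by induction, quiet candidates are indeed flat up to time $T_0$.
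\end{proof}

\subsection{Properties (P3) and (P4)}

\begin{proof}[Proof of (P3)]
Define
\[
\psi_x=\max\Big\{0,\ 1-\frac{|\xi_W(x)-w_x|}{\sqrt m}\Big\},\qquad \Psi=\frac1{|\mathcal P|}\sum_{x\in\mathcal P}\psi_x .
\]
It suffices to show that $\Psi\ge q$ w.o.p.

\paragraph{The Mean} In a flat configuration, every node adopts every opinion $i\in[k]$ with probability at least $p_i^2\ge1/(2k^2)$. So $\xi_W(x)$ is a sum of $m$ independent, bounded, centered vectors, whose covariance matrices have eigenvalues in $[1/(2k^2),1]$ on $\mathbb R^k_0$.

Any sequence of instances with $n\to\infty$ has a subsequence along which $w_x/\sqrt m$ and the covariance of $\xi_W(x)/\sqrt m$ converge. By the central limit theorem, $\xi_W(x)/\sqrt m$ then tends to a nondegenerate Gaussian on $\mathbb R^k_0$, and $\E\psi_x$ has a positive limit. Hence $\E\psi_x\ge2q$ for some constant $q>0$, uniformly over all instances with $n$ large.

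\paragraph{Concentration} Reveal the samples of the nodes of $W$ one node at a time. Let $\Delta_{x,v}$ be the increment of the Doob martingale of $\psi_x$ at node $v$. Condition on the earlier samples. Then $\Delta_{x,v}$ has mean zero, is bounded by $2/\sqrt m$ in absolute value, and depends only on the opinions that $x$ assigns to the two or three samples of $v$.

Let $y\ne x$ be another member of $\mathcal P$. As $x$ and $y$ are uncorrelated, the joint distribution of the $x$-opinions and the $y$-opinions of these samples is within $O(n^{-\gamma})$, in total variation, of the product of its two marginals. So the conditional mean of $\Delta_{x,v}\Delta_{y,v}$ is $O(n^{-\gamma}/m)$. The increment of the Doob martingale of $\Psi$ at $v$ therefore has conditional variance
\[
O\Big(\frac{n^{-\gamma}}m+\frac1{m|\mathcal P|}\Big)=O\Big(\frac{n^{-\gamma}}m\Big).
\]
These variances sum to at most $\sigma^2=O(n^{-\gamma})$, and the increments are bounded by $M=2n^{-\gamma}$. Freedman's inequality~\cite{F} now gives
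\[
\Pr[\Psi\le\E\Psi-q]\le\exp\Big(-\frac{q^2}{2\sigma^2+2Mq}\Big)=\exp(-\Omega(n^\gamma)).\qedhere
\]
\end{proof}

One use of (P3) corrects the bias by only $O(\sqrt n)$. To remove a bias of $\sqrt{nB}$, we use it $2B$ times within a single round.

\begin{proof}[Proof of (P4)]
Take $C$ with $C\log n>T_0$, and start with the family from (P2) at time $T_0$.

\paragraph{Returning to Balance} Split the nodes into $2B$ groups, with sizes between $m_-=\lfloor n/(2B)\rfloor\ge n^{2\gamma}$ and $m_+=\lceil n/(2B)\rceil$. Reveal round $T_0+1$ group by group. For a candidate that enters this round in configuration $x$, let $e_x$ be $\E\,z(Ux)$ plus the noise of the groups revealed so far. Initially $|e_x|\le2\sqrt{nB}$ by~\eqref{eq:bias}, and at the end $e_x=z(Ux)$.

For the next group $W$, of size $m$, apply (P3) to the surviving candidates. Use the target $w_x=-e_x$ if $|e_x|\le3\sqrt m$, and $w_x=-3\sqrt m\,e_x/|e_x|$ otherwise. Keep the candidates with $|\xi_W(x)-w_x|\le\sqrt m$. They satisfy
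\[
|e_x^{new}|\le\max\{|e_x|-2\sqrt{m_-},\ \sqrt{m_+}\}.
\]
We have $2B\cdot2\sqrt{m_-}=(2\sqrt2-o(1))\sqrt{nB}>2\sqrt{nB}$. So after the last group, every survivor has $|z(Ux)|\le\sqrt{m_+}\le\sqrt n$.

\paragraph{Staying Balanced} In each later round, apply (P3) with $W$ the set of all nodes and $w_x=-\E\,z(Ux)$. This target has norm at most $2\sqrt n$ because $x$ is balanced. The candidates that we keep are balanced again.

\paragraph{Counting the Survivors} Up to time $T$, we use (P3) at most $2B+T$ times. Each time, the family and the targets are determined by the samples already revealed. So w.o.p.\ every application whose hypotheses hold keeps at least a $q$ fraction of the family. On the event of (P2), the hypotheses always hold. Indeed, the survivors have always been flat, hence they are pairwise uncorrelated, and their number is at least $n^{\Omega(B)}q^{2B+T}$. This exceeds $n^\gamma$ if $T\le cB\log n$ and $c$ is small. Any final survivor is as required.
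\end{proof}

\begin{thebibliography}{99}

\bibitem{BCNPT} L.~Becchetti, A.~Clementi, E.~Natale, F.~Pasquale, and L.~Trevisan. Stabilizing consensus with many opinions. In \emph{SODA}, 2016.

\bibitem{BP} J.~Becker and K.~Panagiotou. Limit laws for consensus protocols on the complete graph. arXiv:2605.19131, 2026.

\bibitem{DA} N.~D'Archivio. Consensus time in 3-Majority and 2-Choices is determined by the maximum initial opinion density. arXiv:2606.11778, 2026.

\bibitem{DP} B.~Derrida and Y.~Pomeau. Random networks of automata: a simple annealed approximation. \emph{Europhysics Letters} 1, 1986.

\bibitem{DGMSS} B.~Doerr, L.~A. Goldberg, L.~Minder, T.~Sauerwald, and C.~Scheideler. Stabilizing consensus with the power of two choices. In \emph{SPAA}, 2011.

\bibitem{F} D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability} 3, 1975.

\bibitem{GL} M.~Ghaffari and J.~Lengler. Tight analysis for the 3-majority consensus dynamics. arXiv:1705.05583, 2017. See also: Nearly-tight analysis for 2-choice and 3-majority consensus dynamics. In \emph{PODC}, 2018.

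\bibitem{KS} H.~Kesten and B.~P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Annals of Mathematical Statistics} 37, 1966.

\bibitem{OGY} E.~Ott, C.~Grebogi, and J.~A. Yorke. Controlling chaos. \emph{Physical Review Letters} 64, 1990.

\bibitem{RSS} P.~Robinson, C.~Scheideler, and A.~Setzer. Breaking the $\tilde\Omega(\sqrt n)$ barrier: fast consensus under a late adversary. arXiv:1805.00774, 2018.

\bibitem{SS} N.~Shimizu and T.~Shiraga. 3-Majority and 2-Choices with many opinions. In \emph{PODC}, 2025. arXiv:2503.02426.

\bibitem{W} H.~S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM Journal on Applied Mathematics} 28, 1975.

\end{thebibliography}

\appendix
\section{Remaining Details of the Analysis: Proving Convergence}\label{app}

We first record how the lead grows. In a configuration $x$, let $p\ge p'$ be the two largest fractions of valid opinions, let $i$ be a valid opinion of fraction $p$, and let $\ell=(p-p')n$ be its lead. The map $u\mapsto u(1+u-\Sigma_2)$ is increasing for $u\ge0$. So Lemma~\ref{lem:round} gives, for all valid $j\ne i$,
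\begin{equation}\label{eq:lead}
\E[N_i(Ux)-N_j(Ux)]\ge g(x)\,\ell,\qquad\text{where } g(x)=1+p+p'-\Sigma_2 .
\end{equation}
Let $\eta$ be the fraction of nodes with non-valid opinions. Then $\Sigma_2\le p^2+p'(1-p)+\eta^2$, and so $g(x)\ge1+p(1-p)-\eta^2$. Hence
\begin{equation}\label{eq:g}
g(x)\ge1+c_0\quad\text{if $p\le0.9$ and $\eta=o(1)$,}\qquad\text{where } c_0=\frac1{20k}.
\end{equation}

\subsection{Property (P5)}

\begin{proof}[Proof of (P5)]
We follow the usual pattern for symmetry breaking~\cite{DGMSS,GL}. We may stop as soon as $p>0.9$. Let $K$ be a large constant. If $\ell\ge K\sqrt n$, then~\eqref{eq:lead}, \eqref{eq:g} and Hoeffding's inequality show that the lead grows by a factor of at least $1+c_0/2$, except with probability $k\exp(-\Omega(\ell^2/n))$. Along a geometrically growing lead, these probabilities sum to at most $1/2$. So with probability at least $1/2$, the lead reaches $2\sqrt n\log^3n$ within $O(\log\log n)$ rounds.

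Now suppose $\ell<K\sqrt n$. We claim that one round gives opinion $i$ a lead of at least $K\sqrt n$ with probability $\Omega(1)$. Here $p,p'\ge1/k-o(1)$, and each node adopts $i$ with probability between $p^2$ and $1-p'^2$. Thus $N_i(Ux)$ has variance $\Omega(n)$, and its covariance with every other count is nonpositive.

Any sequence of such instances has a subsequence along which $i$ is constant and the centered counts, divided by $\sqrt n$, converge to a centered Gaussian vector $\zeta$. The $i$-th column of its covariance matrix is positive in coordinate $i$ and nonpositive elsewhere. All multiples of this column lie in the support of $\zeta$. So the open event that $\zeta_i-\zeta_j>K$ for all $j\ne i$ has positive probability. As $i$ has the largest expected count, the claim follows.

Hence, from any configuration, an attempt of $O(\log\log n)$ rounds succeeds with probability $\Omega(1)$. The number of attempts that fit into $(\log\log n)^2$ rounds tends to infinity.
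\end{proof}

\subsection{Property (P6)}

Put $r=\max\{2,\log\mu/\log\lambda\}$, so that $\alpha_k=2/(r+2)$. When the two leading opinions are tied, $g(x)=1+2p-\Sigma_2$. The next lemma shows that distances then grow at most like the $r$-th power of this factor.

\begin{lemma}\label{lem:compare}
Let $x$ be valid, with largest fraction $p<1$. Then $\mu_{i,j}\le(1+2p-\Sigma_2)^r$ for all opinions $i,j$, valid or not.
\end{lemma}

\begin{proof}
Every other fraction is at most $\min\{p,1-p\}$, so $p_i(1-p_i)\le p(1-p)$ for all $i$. Hence
\[
\mu_{i,j}\le(1-p)(1+4p)+(p-\Sigma_2).
\]
The function $\varphi(u)=\log(2-e^u)+\log(4e^u-3)$ is concave on $[0,\log2)$ and vanishes at $0$. So $\varphi(u)/u$ is nonincreasing. Comparing $u=\log(1+p)$ with $u=\log\lambda$, and using $p\ge1/k$ and $\varphi(\log\lambda)=\log\mu$, we get $(1-p)(1+4p)\le(1+p)^r$. Finally, $p-\Sigma_2\ge0$, and so $(1+p)^r+(p-\Sigma_2)\le(1+2p-\Sigma_2)^r$.
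\end{proof}

\begin{proof}[Proof of (P6)]
Let $T_1=\lceil C_2\log n\rceil$ for a large constant $C_2$. Let $H=F\log^3n$, and note that $Hn^{o(1)}=o(\sqrt n)$.

\paragraph{A Union Bound over Plans} A \emph{plan} lists the nodes and opinions of all corruptions up to time $T_1$. The names of non-valid opinions do not matter, so we may take them from a fixed pool of size $n$. Then there are $\exp(O(F\log^2n))=e^{o(H)}$ plans. Under a fixed plan, the configuration at time $t$ is independent of round $t+1$.

Write $\xi_t(y)$ for the noise of $y$ over all nodes in round $t+1$. In this proof, expectations are over a fresh round, with the configurations held fixed. Apply Bernstein's inequality with $h=H$, and take a union bound over pairs of plans. With probability $1-o(1)$, for all $t<T_1$ and any two plans, their configurations $y,y'$ at time $t$ satisfy
\begin{align}
|\xi_t(y)-\xi_t(y')|&=O(\sqrt{dH}+H),\label{eq:u1}\\
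d(Uy,Uy')&\le\E\,d(Uy,Uy')+O(\sqrt{dH}+H)\le4d+O(H),\label{eq:u2}
\end{align}
where $d=d(y,y')$. Here we used that a node contributes to the difference of the counts only if $Uy$ and $Uy'$ differ on it, so the second moments sum to at most $3d$. With probability $1-o(1)$, we also have $|\xi_t(X_t)|\le\sqrt n\log n$ for all $t<T_1$, as well as the event of (P5). We assume all of this from now on.

Let $d_t=d(X_t,Y_t)$. Let $\nu_t=|\xi_t(Y_t)|+F$, which bounds the deviation of each valid count of $Y_{t+1}$ from the value predicted by Lemma~\ref{lem:round}. By~\eqref{eq:u1},
\begin{equation}\label{eq:nu}
\nu_t\le2\sqrt n\log n+O(\sqrt{d_tH})\le n^{3/4}.
\end{equation}
While the non-valid fraction $\eta$ is $o(1)$, its predicted next value is at most $\eta(1+\eta-\Sigma_2)\le\eta$, because $\Sigma_2\ge(1-\eta)^2/k$. So it grows by at most $k\nu_t/n$ per round, and it remains $o(1)$ up to time $T_1$.

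\paragraph{Following the Lead} Let $\ell_t$ be the lead of $i^*$ in $Y_t$. By~\eqref{eq:u2}, we have $d_\tau=O(4^\tau H)=Hn^{o(1)}$, and hence $\ell_\tau\ge\sqrt n\log^3n$. Let $\tau'$ be the first time from $\tau$ on with $\ell_{\tau'}\ge n/\log n$, and put $G_t=\prod_{\tau\le u<t}g(Y_u)$. We prove by induction that
\begin{equation}\label{eq:ind}
\ell_t\ge\tfrac12G_t\sqrt n\log^3n\qquad\text{for }\tau\le t\le\min\{\tau',T_1\}.
\end{equation}
Suppose that this holds up to some $t<\min\{\tau',T_1\}$. At all times $u\in[\tau,t]$, opinion $i^*$ then leads by less than $n/\log n$, and $g(Y_u)\ge1+c_0$ by~\eqref{eq:g}. We show below that
\begin{equation}\label{eq:goal}
\nu_t\le3G_t\sqrt n\log n .
\end{equation}
By~\eqref{eq:lead}, we have $\ell_{t+1}\ge g(Y_t)\ell_t-2\nu_t$. So $\ell_t/G_t$ loses at most $6\sqrt n\log n$ per round, and $O(\sqrt n\log^2n)$ in total. This completes the induction.

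\paragraph{Proving~\eqref{eq:goal} for a Clairvoyant Adversary} Let $F\le n^{\alpha_k-\eps}$. Consider a time $u\in[\tau,t)$ with $d_u\le n/\log n$. The fractions of $X_u$ and $Y_u$ agree up to $O(1/\log n)$, and so do the two leading fractions of $Y_u$. Thus $g(Y_u)=1+2p-\Sigma_2+O(1/\log n)$, where $p$ and $\Sigma_2$ are those of $X_u$. By Lemmas~\ref{lem:round} and~\ref{lem:compare}, the bound~\eqref{eq:u2}, and $\sqrt{dH}\le d/\log n+H\log n$, we get
\[
d_{u+1}\le\big(1+O(1/\log n)\big)\,g(Y_u)^r\,d_u+O(H\log n).
\]
Iterating over $O(\log n)$ rounds gives $d_u\le G_u^rHn^{o(1)}$, up to and including the first time at which $d_u>n/\log n$. If such a time occurs, the same bound holds afterwards with one more factor $\log n$, since $d_u\le n$ and $G_u$ is increasing. So $d_t\le\min\{n,\,G_t^rHn^{o(1)}\}$. As $r\ge2$ and $\alpha_k(1+2/r)=2/r$, it follows that
\[
d_tH\le n^{1-2/r}\big(G_t^rHn^{o(1)}\big)^{2/r}H=G_t^2\,n^{1+o(1)}\Big(\frac H{n^{\alpha_k}}\Big)^{1+2/r}\le G_t^2\,n .
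\]
Together with~\eqref{eq:nu}, this proves~\eqref{eq:goal}.

\paragraph{Proving~\eqref{eq:goal} for Short Lookahead} Let $F\le n^{1/2-\eps}$ and $L=o(\log n)$. Let $Z_t$ be the configuration at time $t$ that results from the adversary's actual moves, with the last $L$ of them deleted. The remaining moves were made without seeing round $t+1$, so $Z_t$ is independent of that round. Hence, with probability $1-o(1)$, we have $|\xi_t(Z_t)|\le\sqrt n\log n$ for all $t<T_1$. By~\eqref{eq:u2}, we have $d(Z_t,Y_t)=O(4^LH)=Hn^{o(1)}$. Now~\eqref{eq:u1} gives $\nu_t\le2\sqrt n\log n$.

\paragraph{Putting Things Together} By~\eqref{eq:ind} and $G_t\ge(1+c_0)^{t-\tau}$, we have $\tau'\le T_1/2$ if $C_2$ is large. From time $\tau'$ on, the deviation $\nu_t\le n^{3/4}$ is negligible against the lead. So the lead grows by a factor of at least $1+c_0/2$ per round until $i^*$ holds a $0.9$ fraction, which takes $O(\log\log n)$ rounds. After that, the dissenting fraction $\delta$ satisfies $\delta^{new}\le3\delta^2+n^{-1/4}\le0.3\,\delta+n^{-1/4}$. It is therefore below $n^{-0.1}$ at time $T_1$. The execution $X$ is the special case of the empty plan.
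\end{proof}

\subsection{Property (P7)}

\begin{proof}[Proof of (P7)]
For a set $S$ of nodes, let $\Gamma_t(S)$ be the set of nodes that have at least two of their three inputs in $S$ in round $t$. If all dissenters before round $t$ lie in $S$, then all dissenters after it lie in $\Gamma_t(S)$. For a fixed $S$ with $|S|\le2m$, the size of $\Gamma_t(S)$ is a sum of independent indicators with mean at most $12m^2/n$. By the Chernoff bound,
\[
\Pr\big[|\Gamma_t(S)|\ge am\big]\le(60m/n)^{am}\qquad\text{for }a\ge0.6 .
\]
Fix a time $t$, a set $S$ of size $m$, and a set $A$ of at most $F$ corrupted nodes. Put $S_1=\Gamma_{t+1}(S)$ and $S_2=\Gamma_{t+2}(S_1\cup A)$. Call $(S,A)$ \emph{bad} if $|S_1|\ge1.2m$, or if $0.6m\le|S_1|<1.2m$ and $|S_2|\ge0.6m$. This has probability at most $2(60m/n)^{1.2m}$. So some pair is bad with probability at most
\[
\Big(\frac{en}m\Big)^m(n+1)^F\cdot2\Big(\frac{60m}n\Big)^{1.2m}\le n^{-m/100},
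\]
where we used $200F\le m\le n^{0.9}$. Summing over $m$ and over $t\le2n^F$ gives $O(n^{-F})=o(1)$.

Suppose that no pair is bad. Take for $S$ a set of size $m$ containing the dissenters at time $t$, and for $A$ the nodes corrupted after round $t+1$. Then at most $1.2m+F\le2m$ nodes dissent at time $t+1$. Moreover, at most $0.6m+F\le0.7m$ nodes dissent at time $t+1$ or at time $t+2$.
\end{proof}

\end{document}
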